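\documentclass[10pt]{article}
\usepackage[papersize={19cm,25cm},body={15cm,21cm},centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{property}{Property}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{A Short Proof of the Compression Property of\\ Generalized Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Separable nonnegative matrix factorization (NMF) reconstructs a matrix from some of its columns, while generalized separable NMF uses columns and rows together. Pan and Gillis showed that the gain can be arbitrarily large: three columns and three rows may reconstruct a matrix for which separable NMF needs every column, and every row when applied to the transpose. In this paper, we give a shorter proof. We lift points of the unit simplex onto the unit sphere, and form a single matrix product out of the lifted points. One inner product then shows that no column and no row can be discarded. The argument applies unchanged to $r_1 \geq 1$ columns and $r_2 \geq 1$ rows whenever $r_1+r_2 \geq 3$. In particular, two columns and one row are enough, which is best possible.
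\end{abstract}

\section{Introduction}

An exact nonnegative matrix factorization (NMF) of $M \in \mathbb{R}^{m\times n}_+$ expresses $M$ as a sum of $r$ nonnegative rank-one matrices, that is, $M = WH$ with $W \in \mathbb{R}^{m\times r}_+$ and $H \in \mathbb{R}^{r\times n}_+$. Finding one is NP-hard~\cite{vavasis}, but the problem becomes tractable when $M$ is separable, meaning that the columns of $W$ can be chosen among those of $M$~\cite{arora}; see~\cite{book} for background and applications. Pan and Gillis~\cite{pg} weakened this assumption by letting each rank-one term borrow either its column or its row from $M$.

\begin{defn}[{\cite[Definition~1]{pg}}] \label{def:gs}
We call $M \in \mathbb{R}^{m\times n}_+$ $(r_1,r_2)$-separable when
\begin{equation} \label{eq:gs}
M = M(:,\mathcal{K}_1)\,P_1 + P_2\, M(\mathcal{K}_2,:)
\end{equation}
for a set $\mathcal{K}_1$ of $r_1$ column indices, a set $\mathcal{K}_2$ of $r_2$ row indices, and matrices $P_1 \in \mathbb{R}^{r_1\times n}_+$ and $P_2 \in \mathbb{R}^{m\times r_2}_+$ satisfying $P_1(:,\mathcal{K}_1) = I_{r_1}$ and $P_2(\mathcal{K}_2,:) = I_{r_2}$.\footnote{We use the numbering of the arXiv version of~\cite{pg}. The last condition is misprinted there with $P_1$ in place of $P_2$; the form given here is the one used in the proofs of that paper.}
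\end{defn}

Such matrices are known as generalized separable (GS) matrices. Let us say that a column of $M$ is \emph{redundant} if it is a nonnegative linear combination of the other columns, and likewise for a row. By Definition~\ref{def:gs}, $M$ is $(n-1,0)$-separable exactly when it has a redundant column, and $(0,m-1)$-separable exactly when it has a redundant row.

The main theoretical result of~\cite{pg} is that selecting both columns and rows can be far more economical than selecting only one kind.

\begin{property}[Compression {\cite[Property~5]{pg}}] \label{prop:pg}
For all $m,n \geq 6$, some matrix in $\mathbb{R}^{m\times n}_+$ is $(3,3)$-separable while being neither $(n-1,0)$-separable nor $(0,m-1)$-separable.
\end{property}

The range of $m$ and $n$ is left implicit in~\cite{pg}, whose construction covers $m,n \geq 7$. We will see that $m,n \geq 6$ is the exact range.

\subsection{Related work}

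The proof in~\cite{pg}, which is the only earlier one we know of, has two stages. A lemma first builds a matrix with three rows from points on a parabolic arc and two additional points. It checks, for each type of column, that it spans an extreme ray, and that the matrix is $(2,1)$-separable. Two such matrices, one of them transposed, are then placed in the off-diagonal blocks of a larger matrix. Redundancy is ruled out by using the zero pattern to separate the blocks, the lemma for one block, and a rank argument for the other.

We keep one idea from that proof: after normalization, a conic combination is a convex combination, which strict convexity can exclude. Points on a parabola are also used in the hardness proof for sparse separable NMF in~\cite{nadisic}. Our other tool, lifting points onto a strictly convex surface in one more dimension, is classical in computational geometry; see Brown~\cite{brown} for the sphere and Edelsbrunner and Seidel~\cite{es} for the paraboloid.

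A different way of selecting both columns and rows is co-separable NMF~\cite{panng}. It amounts to the separability of both $M$ and $M^T$, hence it cannot compress the matrices considered here.

\subsection{Outline and contribution of the paper}

Our observation is that lifting the unit simplex vertically onto the unit sphere leaves its vertices in place. The lifted points therefore contain the unit vectors that Definition~\ref{def:gs} calls for, and at the same time none of them is redundant. All columns and rows can then be treated by one inequality, with no auxiliary lemma, no gluing of blocks and no distinction between types of columns.

In Section~\ref{sec:comp}, we give this proof, which relies on no earlier result. Since the numbers $(3,3)$ play no role in it, we present it for general $(r_1,r_2)$. This lowers the number of rank-one terms from six to three. In Section~\ref{sec:tight}, which is not needed for the proof, we show that three is optimal and that the bound $m,n\geq 6$ in Property~\ref{prop:pg} is necessary.

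\section{Compression with GS Matrices} \label{sec:comp}

Let $e_1,\dots,e_r$ be the standard basis of $\mathbb{R}^r$, and let $J = J^T$ be the $r$-by-$r$ permutation matrix that reverses the coordinates, so that $Je_k = e_{r+1-k}$. Property~\ref{prop:pg} is the case $r_1=r_2=3$ of the following result.

\begin{property}[Compression, general form] \label{prop:main}
Let $r_1,r_2 \geq 1$ with $r = r_1+r_2 \geq 3$, and let $m,n \geq r$. Then some $(r_1,r_2)$-separable matrix $M \in \mathbb{R}^{m\times n}_+$ has no redundant column and no redundant row.
\end{property}

\begin{proof}
The unit simplex $\{p \in \mathbb{R}^{r-1}_+ : \sum_k p(k) = 1\}$ is infinite since $r \geq 3$. Pick distinct points $p_1,p_2,\dots$ in it, starting with its $r-1$ vertices in their natural order, and define
\begin{equation} \label{eq:constr}
a_j = \begin{pmatrix} p_j \\ \sqrt{1-\|p_j\|_2^2} \end{pmatrix} \in \mathbb{R}^r_+,
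\qquad
A_q = [a_1,\dots,a_q],
\qquad
M = A_m^T J A_n .
\end{equation}
We have $a_k = e_k$ for $k<r$, and the last entry of $a_r$ is positive because $p_r$ is not a vertex. Hence $A_m$ and $A_n$ have rank $r$.

\emph{Separability.} Since $r_1,r_2<r$, we have $M(:,k) = A_m^T e_{r+1-k}$ for $k \leq r_1$, and $M(l,:) = e_{r+1-l}^T A_n$ for $l \leq r_2$. Substituting $J = \sum_{k=1}^{r_1} e_{r+1-k}e_k^T + \sum_{l=1}^{r_2} e_l e_{r+1-l}^T$ in~\eqref{eq:constr} therefore gives
\[
M = M(:,1{:}r_1)\, \underbrace{A_n(1{:}r_1,:)}_{P_1} \;+\; \underbrace{A_m(1{:}r_2,:)^T}_{P_2}\, M(1{:}r_2,:),
\]
where the nonnegative matrices $P_1$ and $P_2$ begin with $I_{r_1}$ and $I_{r_2}$, as required.

\emph{No redundancy.} Suppose that $M(:,j) = \sum_{i\neq j} \lambda_i M(:,i)$ with all $\lambda_i \geq 0$. As $A_m^TJ$ has full column rank, $a_j = \sum_{i \neq j} \lambda_i a_i$. Summing the first $r-1$ entries gives $\sum_{i\neq j} \lambda_i = 1$. Distinct vectors of unit Euclidean norm have an inner product smaller than one, so
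\[
1 = a_j^T a_j = \sum_{i\neq j} \lambda_i\, a_j^T a_i < \sum_{i\neq j} \lambda_i = 1,
\]
a contradiction. The rows are covered too, since $M^T = A_n^T J A_m$ has the same form as $M$.
\end{proof}

Two further facts can be read off the construction.
\begin{itemize}
\item The matrix $M$ has rank $r$, so no decomposition~\eqref{eq:gs} of $M$ has fewer than $r$ terms. In the terminology of~\cite{pg}, $M$ is minimal $(r_1,r_2)$-separable.

\item The matrix $M$ depends on $(r_1,r_2)$ only through their sum. For $r=6$, one and the same matrix is $(1,5)$-, $(2,4)$-, $(3,3)$-, $(4,2)$- and $(5,1)$-separable. A single row thus reduces the number of columns needed from $n$ to five.
\end{itemize}

\begin{example}
Let $r=3$ and $m=n=4$, with $p_3 = (\frac13,\frac23)^T$ and $p_4 = (\frac23,\frac13)^T$. Then
\[
A_4 = \frac13 \begin{pmatrix} 3&0&1&2 \\ 0&3&2&1 \\ 0&0&2&2 \end{pmatrix},
\qquad
M = A_4^T J A_4 = \frac19 \begin{pmatrix} 0&0&6&6 \\ 0&9&6&3 \\ 6&6&8&8 \\ 6&3&8&9 \end{pmatrix}.
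\]
This matrix is neither $(3,0)$- nor $(0,3)$-separable, but its first two columns and its first row reconstruct it: $M = M(:,1{:}2)\,A_4(1{:}2,:) + A_4(1,:)^T M(1,:)$.
\end{example}

\subsection{Tightness} \label{sec:tight}

The assumption $r_1,r_2\geq 1$ cannot be dropped: in the absence of redundant columns and rows, $r_2=0$ forces $r_1=n$, and $r_1=0$ forces $r_2=m$. We now turn to the other assumptions. Part~(i) below is a form of the known fact that nonnegative matrices of rank two are separable~\cite{thomas}; see also~\cite{pg}.

\begin{property}[Tightness] \label{prop:tight}
Let $m,n \geq 3$, and let $M \in \mathbb{R}^{m\times n}_+$ be $(r_1,r_2)$-separable with no redundant column and no redundant row. Then
\begin{itemize}
\item[(i)] $r_1+r_2 \geq 3$, and
\item[(ii)] if $r_1,r_2 \leq 3$, then $m,n \geq r_1+r_2$.
\end{itemize}
\end{property}

\begin{proof}
Consider a nontrivial linear relation among at most three columns of $M$. If its nonzero coefficients all have the same sign, then some column is zero, because $M \geq 0$. Otherwise, one of the two signs occurs exactly once, and we can solve for the corresponding column. Either way a column is redundant. Hence any three columns of $M$ are linearly independent, and~\eqref{eq:gs} gives $r_1+r_2 \geq \rank(M) \geq 3$.

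For~(ii), we use an observation from~\cite[Property~1]{pg}: on the rows $\mathcal{K}_2$ and the columns $\mathcal{K}_1$, equation~\eqref{eq:gs} reads $M(\mathcal{K}_2,\mathcal{K}_1) = 2M(\mathcal{K}_2,\mathcal{K}_1)$, so this block is zero. The $r_1 \leq 3$ selected columns are thus linearly independent and vanish on $r_2$ common rows, which implies $r_1 \leq m-r_2$. Transposing gives $r_2 \leq n-r_1$.
\end{proof}

\section{Conclusion}

We have derived the compression property of Pan and Gillis from the single product $A_m^TJA_n$, whose factors consist of points of the simplex lifted onto the sphere. The proof covers every pair $r_1,r_2\geq 1$ with $r_1+r_2\geq 3$ and all sizes $m,n \geq r_1+r_2$. It shows that the unbounded gap between separable and generalized separable NMF already appears at rank three, the smallest rank at which a gap is possible.

\end{document}
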